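# Nested Forward Training: Tight State-Free Regret for Imitation Learning with Noisy Cost-to-Go Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-to-go oracle should spare a learner from exploring a large state space, even when its answers are noisy. We determine how far this is true. Our algorithm, *Nested Forward Training*, turns any i.i.d. supervised learner with excess risk $\sqrt{D/m}$ into an Imitation Learning (IL) algorithm with regret $O(H^2\sqrt{DN})$ over $N$ episodes of horizon $H$. It needs no convexity, coverage or online learnability. In every deterministic MDP with $A$ actions its regret is $O(H^2\sqrt{N\ln A})$, whatever the number of states. For policy classes of VC dimension $d$ its regret is $O(H^2\sqrt{dN})$.

We prove lower bounds that match a tuned version of the algorithm up to logarithmic factors, and up to constants for tabular problems with $A\ge H^{\Omega(1)}$. The minimax regret passes through infinitely many phases, $N, N^{2/3}, N^{4/7}, N^{8/15},\dots$. These results prove the exponential gap between IL and Reinforcement Learning (RL) that Sun et al. (2017) asserted for noisy oracles. They also show that no algorithm attains the rate stated there.

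## 1. Introduction

In parsing, translation and other sequential prediction tasks, the state is the list of predictions made so far. The number of states is then exponential in the horizon, and an RL algorithm may have to visit most of them. During training, however, one can often estimate the cost that an expert would incur after each candidate action. SEARN (Daumé et al., 2009), AggreVaTe (Ross & Bagnell, 2014) and AggreVaTeD (Sun et al., 2017) are built on such *cost-to-go oracles*. The estimates usually come from roll-outs, so they are noisy.

Since DAgger (Ross et al., 2011), regret bounds for interactive IL have mostly come from reductions to no-regret online learning. These reductions give $O(H\sqrt{SN\ln A})$ for $S$ states and $O(H\sqrt{N\ln|\Pi|})$ for a finite class $\Pi$. The first bound is exponential for sequential prediction. The second has no analogue for classes that are not online learnable, such as thresholds. Efficient versions need convexity, a separator set (Li & Zhang, 2022), or samples from a covering distribution (Li & Zhang, 2024).

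Sun et al. asked how much faster IL can be than RL, and studied a binary tree of depth $H$. They showed that RL suffers regret $\Omega(\sqrt{SN})$ there, while an exact oracle allows regret $O(H)$. For a noisy oracle, their Theorem 5.3 states the bound $O(H^{3/2}\sqrt N)$. Li and Zhang (2022) identified an issue with the mixed policy class used in its proof. The comparator in that proof is a single root-to-leaf path, which need not act optimally at the other states the learner visits. To our knowledge, it has remained open whether any algorithm has regret $\mathrm{poly}(H)\sqrt N$ on this tree.

An older method, Forward Training (Ross & Bagnell, 2010), fits one step at a time and needs only i.i.d. learning. Judah et al. (2012) and Viano et al. (2026) use this idea to bound the error of a final policy. Used as an explore-then-commit strategy, it gives cumulative regret of order $N^{2/3}$. Recent work on noisy experts (Sekhari et al., 2023; Sriraman et al., 2026; Lee et al., 2026) treats a different kind of feedback, namely noisy action labels.

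We make three contributions.

* **A reduction to supervised learning.** Forward Training, applied recursively to its own data-collection phases, has regret $O(H^2\sqrt{DN})$. For tabular policies, $D$ depends on how many states *one* deterministic policy can occupy at a step, and not on $S$.
* **A matching lower bound for every $N$.** It holds on trees, with independent expert roll-outs as the oracle. In particular, the binary tree requires $H^2\sqrt N$ up to logarithms for large $N$, so the rate $H^{3/2}\sqrt N$ is unattainable.
* **A matching lower bound for VC classes.** Without online learnability, the horizon factor grows from $H$ to $H^2$, up to logarithms, even when the class contains an optimal expert.

The common cause of these rates can be stated briefly:

> A noisy cost-to-go oracle removes the cost of exploring the state space. What remains is the cost of relearning later decisions each time an earlier one is corrected.

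## 2. Preliminaries

We consider an episodic MDP with horizon $H\ge2$, $A\ge 2$ actions and unknown dynamics. Costs are nonnegative, and the total cost of an episode is at most $1$. A policy $\pi=(\pi_1,\dots,\pi_H)$ has one decision rule per step. Its expected total cost is $\mu(\pi)$. Its state distribution at step $t$ is $d_t^\pi$, which depends only on $\pi_1,\dots,\pi_{t-1}$. The expert is $\pi^*$ and its cost-to-go is $Q_t^*(s,a)$.

In episode $e$ the learner executes a policy $\pi^{(e)}$. It then sees the cost and, for each visited state $s_t$, a vector $\tilde Q_t\in[0,1]^A$. Given the earlier episodes and the current trajectory, the law of $\tilde Q_t$ depends only on $(t,s_t)$ and has mean $Q_t^*(s_t,\cdot)$. The main example is the *roll-out oracle*, which reports the cost of one independent expert roll-out for each action at each visited state. The expert's actions are not shown. The regret is
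$$R_N=\sum_{e=1}^N\big(\mu(\pi^{(e)})-\mu(\pi^*)\big).$$

For a rule $f$, let $\ell_t^\pi(f)=\mathbb E_{s\sim d_t^\pi,\,a\sim f(s)}Q_t^*(s,a)$. Given a class $\Pi$ of rules, define
$$G(\pi)=\sum_{t=1}^H\Big[\ell_t^\pi(\pi_t)-\inf_{f\in\Pi}\ell_t^\pi(f)\Big],\qquad \epsilon(\pi)=\sum_{t=1}^H\Big[\ell_t^\pi(\pi^*_t)-\inf_{f\in\Pi}\ell_t^\pi(f)\Big].$$
The performance difference lemma (Kakade & Langford, 2002) states that
$$\mu(\pi)-\mu(\pi^*)=G(\pi)-\epsilon(\pi).\tag{1}$$
If $\Pi$ contains the expert's rules, or all deterministic rules, then $\epsilon\ge0$. In that case $R_N\le\sum_e\min\{1,G(\pi^{(e)})\}$.

A supervised learner $\mathrm{Fit}$ maps a list of pairs $(s_t,\tilde Q_t)$ to a rule. We say that it has *complexity* $D$ on the MDP if the following holds. For every step $t$, all rules $\pi_1,\dots,\pi_{t-1}$ that it can output, and every $m\ge0$, its output $\hat f$ on $m$ i.i.d. pairs with $s_t\sim d_t^\pi$ satisfies
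$$\mathbb E\,\ell_t^\pi(\hat f)-\inf_{f\in\Pi}\ell_t^\pi(f)\le\sqrt{D/(m+1)}.\tag{2}$$

## 3. Nested Forward Training

### 3.1 The Algorithm

While Forward Training collects data for step $t$, its behavior from step $t$ onward is untrained and may be costly. That behavior has no effect on the data being collected. We can therefore train it during the same episodes, with a smaller copy of the same procedure.

Fix a schedule of nonnegative integers $m_1,\dots,m_k$ with $m_k=0$. The algorithm keeps one global policy $\pi$ and calls $\mathrm{Train}(1,1,N)$.

**Algorithm 1.** $\mathrm{Train}(i,t,n)$, with recursion depth $i$, first free step $t$ and episode budget $n$.

1. For $u=t,\dots,H$:
   * Set $m=\min\{n,m_i\}$. If $m>0$, call $\mathrm{Train}(i+1,u,m)$.
   * Set $n\leftarrow n-m$. If $n=0$, return.
   * Set $\pi_u\leftarrow\mathrm{Fit}$(the step-$u$ pairs from those $m$ episodes).
2. Execute $\pi$ for the remaining $n$ episodes.

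### 3.2 Regret Guarantee

For $k\ge1$ define
$$\Phi_k(N,H,D)=H^2\sqrt{DN}\left(\frac{\sqrt{N/D}}{H^{k+1}}\right)^{1/(2^k-1)},\qquad \Phi=\min_{k\ge1}\Phi_k .$$
Direct comparison shows that $\Phi_{k+1}\le\Phi_k$ exactly when $N/D\ge H^{2k+2^{1-k}}$. The first phases are as follows.

| Range of $x=N/D$ | $\Phi/D$ |
|---|---|
| $x\le H^3$ | $x$ |
| $H^3\le x\le H^{9/2}$ | $H\,x^{2/3}$ |
| $H^{9/2}\le x\le H^{25/4}$ | $H^{10/7}x^{4/7}$ |
| $H^{25/4}\le x\le H^{65/8}$ | $H^{5/3}x^{8/15}$ |

Letting $k\to\infty$ shows that $\Phi\le H^2\sqrt{DN}$. Conversely, for an integer $j\ge1$,
$$N/D\ge H^{2j}\quad\Longrightarrow\quad\Phi\ge H^{2-1/(2^j-1)}\sqrt{DN},\tag{3}$$
because $(k+1-j)/(2^k-1)$ is largest at $k=j$.

**Theorem 1.** *Suppose that $\mathrm{Fit}$ has complexity $D$.*

*(a) With $m_i=\lfloor N/(2H)^{2i}\rfloor$, Algorithm 1 satisfies*
$$\mathbb E\sum_{e=1}^N G(\pi^{(e)})\le4H^2\sqrt{DN}.$$

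*(b) With a schedule depending only on $N,H,D$, it satisfies*
$$\mathbb E\sum_{e=1}^N\min\{1,G(\pi^{(e)})\}\le4\,\Phi(N,H,D).$$

*(c) If the right side of (2) is replaced by $(D/(m+1))^\alpha$ with $0<\alpha<1$, a geometric schedule gives $\mathbb E\sum_eG(\pi^{(e)})\le(2H)^{1/(1-\alpha)}D^\alpha N^{1-\alpha}$.*

The proof is in Appendix B. Part (a) does not require knowing $D$, and the expert need not be optimal or belong to $\Pi$. Each episode is compared with the best rules for its own state distributions, so (a) is a dynamic regret bound. By (1), the learner outperforms the expert once the average of $\epsilon(\pi^{(e)})$ exceeds $4H^2\sqrt{D/N}$ in expectation. The hardness result of Li and Zhang (2022) for dynamic regret does not apply, since we fit a separate rule at each step.

The exponents $1,2/3,4/7,\dots$ also occur in batched bandits (Perchet et al., 2016; Gao et al., 2019), and our schedule is balanced in the same way as their grids. In that setting they result from an imposed limit on adaptivity. Section 5 shows that here they hold for unrestricted learners.

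## 4. Two Sample-Based Instances

### 4.1 Tabular Policies

Define the *width* of a discrete MDP as
$$W=\max_{t}\ \max_{\pi\text{ deterministic}}\Big(\sum_s\sqrt{d_t^\pi(s)}\Big)^2 .$$
It is at most the largest support size of any such $d_t^\pi$. A deterministic MDP with a fixed initial state has $W=1$. Sequential prediction on a training set has width at most the number of training inputs.

**Theorem 2.** *Let $\mathrm{Fit}$ choose at each state an action with the smallest average oracle value, and a default action at unseen states. In every MDP of width at most $W$, and for every expert, Algorithm 1 achieves*
$$\mathbb E R_N\le6\,\Phi(N,H,W\ln A)\le6H^2\sqrt{WN\ln A}.$$
*The last bound is also achieved by schedule (a), which does not use $W$.*

### 4.2 Function Approximation

**Theorem 3.** *Let $A=2$, let $\Pi$ have VC dimension at most $d$, where $d\ge1$, and let $\mathrm{Fit}$ be empirical cost minimization. If the expert's rules lie in $\Pi$, Algorithm 1 achieves*
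$$\mathbb E R_N=O(\Phi(N,H,d))=O(H^2\sqrt{dN}).$$
*For an arbitrary expert, it achieves $\mathbb ER_N\le O(H^2\sqrt{dN})-\mathbb E\sum_e\epsilon(\pi^{(e)})$.*

Both theorems are proved in Appendix C.

## 5. Quantifying the Gap: Matching Lower Bounds

In this section the expert is optimal, and $c>0$ is a universal constant. The lower bounds apply to all learners, including those that use randomized or history-dependent policies.

### 5.1 Exponential Gap

Take any deterministic dynamics under which $S'$ states are reachable at some step. Placing all costs at that step gives a bandit problem with $S'A$ arms. As in Sun et al., RL then has worst-case regret $\Omega(\min\{N,\sqrt{S'AN}\})$, while Theorem 2 gives $O(H^2\sqrt{N\ln A})$. The exponential gap therefore survives noise in every deterministic system with exponentially many reachable states. The next theorem determines the IL side of the gap.

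**Theorem 4.** *Let $H\ge400$, $A\ge2$ and $N\ge W\ge1$ be integers. Consider $W$ disjoint complete $A$-ary trees of depth $H$, with a uniformly random root as the initial state. For every learner there are Bernoulli leaf costs such that, with the roll-out oracle,*
$$\mathbb ER_N\ge\frac{c\,\Phi(N,H,W\ln A)}{(1+\log_AH)^2}.$$

This MDP has width $W$. Thus the minimax regret for width $W$ is $\Theta(\Phi(N,H,W\ln A))$ whenever $A\ge H^\eta$ for a fixed $\eta>0$. For every $A$, it is determined up to a factor $O(\log^2H)$, uniformly in $N$.

On the binary tree with $N=H^4$, the lower bound is $\Omega(H^{11/3}/\log^2H)$. Theorem 5.3 of Sun et al., with $\delta=1/N$, would give expected regret $O(H^{7/2})$. Hence that bound cannot hold for any algorithm.

The hard instance has small cost differences near the root and larger ones further down. Ignoring the small differences is costly over $N$ episodes. Resolving them forces many changes of path, and each change leads to an unseen subtree. There the learner faces the same choice at the next scale.

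A new algorithm was also needed for the upper bound, because the usual tabular update spreads its visits too widely.

**Proposition 5.** *Run the state-wise exponential gradient update of Sun et al. (their Eq. 7) from the uniform policy, using one sampled trajectory per episode and any step sizes. On some binary tree its expected regret is at least $\frac14\min\{N,2^{H-1}\}$, even with an exact oracle.*

The proofs are in Appendices D and E.

### 5.2 Polynomial Gap and Near-Optimality for VC Classes

One might hope to replace $\ln|\Pi|$ by the VC dimension in the bound $O(H\sqrt{N\ln|\Pi|})$. This is impossible.

**Theorem 6.** *Let $A=2$, $N\ge d\ge1$, $b=\lceil6\log_2(4NH)\rceil$ and $H\ge2b$.*

*(a) There is a class $\Pi$ of VC dimension $d$ such that every learner has*
$$\mathbb ER_N\ge c\,b^{-2}\,\Phi(N,H,d)$$
*on some MDP with the roll-out oracle and with all the expert's rules in $\Pi$.*

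*(b) If $d\ge b^2$, there is a class of VC dimension at most $d$ such that every learner has $\mathbb ER_N\ge c\,b^{-3}\Phi(N,H,d)$ on some MDP whose expert uses one and the same rule from the class at every step. In this instance the oracle's errors are correlated within an episode.*

Theorem 3 is therefore optimal up to logarithms. By (3), no bound of the form $H^{2-\eta}\sqrt{dN}\,\mathrm{polylog}(NH)$ with $\eta>0$ holds for all VC classes. The proof is in Appendix F.

## 6. Conclusion

With an unbiased cost-to-go oracle, i.i.d. supervised learning suffices for $\sqrt N$ regret in IL, without any dependence on the number of states. The price is a horizon factor $H^2$, approached through the phases of $\Phi$, and this price is unavoidable. Our algorithm uses non-stationary policies, and our lower bounds concern feedback through values alone. The factor $\log^2H$ in Theorem 4 for small action sets remains open, as do the logarithms in Theorem 6.

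# Appendix: Proofs

## A. Lemmas

Each $\Phi_k$ is a monomial $N^{\alpha}D^{1-\alpha}H^{\beta}$ with $\alpha\in[1/2,1]$ and $\beta\in[0,2]$. Hence $\Phi(N,H,D)=D\,\Phi(N/D,H,1)$. It also follows that, for $N\ge W$ and $H\ge 2b$,
$$W\,\Phi(\lfloor N/W\rfloor,\lfloor H/b\rfloor,D)\ge\frac{\Phi(N,H,WD)}{8b^2}.\tag{4}$$
We use the fact that a binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980).

**Lemma A.1.** *For $x,R>0$, put $r=H^2\sqrt x/R$ and $x_i=xH^{-2i}r^{2^{i+1}-2}$. Then $x_0=x$, and $H^ix_{i-1}/\sqrt{x_i}=R$ for all $i\ge1$. Moreover, $x_i\ge H^2$ if and only if $R\le\Phi_i(x,H,1)$, and equality holds in both or in neither.*

*Proof.* We have $\sqrt{x_i}=\sqrt x\,H^{-i}r^{2^i-1}$, so the ratio equals $H^2\sqrt x/r=R$. The condition $\sqrt{x_i}\ge H$ reads $r\ge(H^{i+1}/\sqrt x)^{1/(2^i-1)}$, which is $R\le\Phi_i(x,H,1)$. ∎

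The next lemma supplies the scales for both lower bounds.

**Lemma A.2.** *For integers $L\ge2$ and $n_0\ge1$, there are $1\le k\le\log_2L$, positive integers $h_i,n_i$ and gaps $\Delta_i>0$, for $1\le i\le k$, such that:*

1. *$\sum_ih_i\le L$ and $\Delta_i\le1/(32L)$;*
2. *$n_i\Delta_i^2\le(\ln A)/512$;*
3. *$n_k\ge n_{k-1}$;*
4. *$\Gamma:=\min_{1\le i\le k}2^{-i}h_1\cdots h_i\,n_{i-1}\Delta_i\ge2^{-20}\Phi(n_0,L,\ln A)$.*

*Proof.* Apply Lemma A.1 with $L$ in place of $H$, with $x=n_0/\ln A$ and with $R=\Phi(x,L,1)$. Then $x_i\ge L^2$ for all $i\ge1$. Also $r\ge1$, so $x_i\ge xL^{-2i}$. Let $K=\lfloor\log_2L\rfloor$ and, for $i\le K$, set
$$z_i=4^{i(i+1)}x_i,\quad n_i=\lceil z_i\ln A\rceil,\quad \Delta_i=\frac1{32\sqrt{z_i}},\quad h_i=\lfloor L/2^i\rfloor .$$
At $i=0$ this agrees with the given $n_0$.

Property 1 is immediate. Property 2 holds because $z_i\ln A\ge1$ for $i\ge1$, so that $n_i\le2z_i\ln A$. Since $L<2^{K+1}$, we have $z_K\ge z_0$. Some $k\le K$ therefore has $z_k\ge z_{k-1}$, which gives property 3. Finally, $h_j\ge L2^{-j-1}$ gives
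$$2^{-i}h_1\cdots h_i\,n_{i-1}\Delta_i\ge\frac{R\ln A}{32}\,2^{-i(i+5)/2+2i(i-1)-i(i+1)}.$$
The exponent equals $i(i-11)/2\ge-15$, which gives property 4. ∎

**Lemma A.3.** *Let $\mathbb P,\mathbb P'$ be laws of a finite sequence of observations. Suppose that, given the past, each observation either has the same law under both, or is Bernoulli with two means in $[1/4,3/4]$ that differ by at most $\Delta$. Call the second kind* informative. *Let $J\le\bar J$ count the informative observations, with $\bar J$ deterministic. With $\Lambda=d\mathbb P/d\mathbb P'$ and $v=6\Delta^2$,*
$$\mathbb E'\Lambda^2\le e^{v\bar J},\qquad \mathbb E'(\Lambda-1)^2\le2v\,e^{2v\bar J}\,\mathbb E'J.$$

*Proof.* Consider the running values of $\Lambda$ and $J$ under $\mathbb P'$. An informative observation multiplies $\Lambda$ by a factor with conditional mean $1$ and variance at most $16\Delta^2/3\le v$. Other observations leave it unchanged. So $\Lambda^2(1+v)^{-J}$ is a supermartingale, which gives the first bound.

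After an informative observation, the conditional mean of $(\Lambda-1)^2$ is at most
$$(\Lambda-1)^2+v\Lambda^2\le(1+2v)(\Lambda-1)^2+2v.$$
Hence $(\Lambda-1)^2(1+2v)^{-J}-2vJ$ is a supermartingale starting at $0$, which gives the second bound. ∎

## B. Proof of Theorem 1

Put $m_0=N$. The pattern of calls and their budgets is deterministic. There are at most $H^{i-1}$ calls at depth $i$. Each has budget at most $m_{i-1}$ and fits at most $H$ rules.

Consider a rule $\pi_u$ fitted at depth $i$. The call did not return before fitting it, so exactly $m_i$ episodes supplied its data. The nested call that produced them did not alter $\pi_1,\dots,\pi_{u-1}$. Given the history before that nested call, the step-$u$ pairs are therefore i.i.d., with states drawn from $d_u^\pi$. Thus (2) applies with $m=m_i$.

Whenever an episode is executed, each of its $H$ rules was fitted by a call that is still active. A call changes neither its own fitted rules nor the rules before them, and neither do its nested calls. So every use of $\pi_u$ occurs under the state distribution on which it was trained. Each use contributes at most $\sqrt{D/(m_i+1)}$ to $\mathbb EG$, and there are at most $m_{i-1}$ uses. This gives
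$$\mathbb E\sum_eG(\pi^{(e)})\le\sum_{i=1}^kH^im_{i-1}\sqrt{\frac D{m_i+1}}.\tag{5}$$
At most $H^{k-1}m_{k-1}$ episodes are executed at depth $k$. Charging $1$ to these and $G$ to the others gives
$$\mathbb E\sum_e\min\{1,G(\pi^{(e)})\}\le\sum_{i=1}^{k-1}H^im_{i-1}\sqrt{\frac D{m_i+1}}+H^{k-1}m_{k-1}.\tag{6}$$

For (c), take $\rho=(2H)^{1/(1-\alpha)}$ and $m_i=\lfloor N\rho^{-i}\rfloor$, ending at the first zero. The $i$-th term of the analogue of (5) is at most $\rho D^\alpha N^{1-\alpha}2^{-i}$. Summing proves (c), and $\alpha=1/2$ gives (a).

For (b), let $x=N/D$ and choose $k$ with $R:=\Phi_k(x,H,1)=\Phi(x,H,1)$. Take $x_i$ from Lemma A.1, so that $x_k=H^2$ and $H^{k-1}x_{k-1}=R$. Set $m_i=\lfloor4^{-i}Dx_i\rfloor$ for $i<k$, and $m_k=0$. Then (6) is at most
$$DR\Big(\sum_{i=1}^{k-1}4\cdot2^{-i}+4^{1-k}\Big)\le4DR=4\Phi(N,H,D).\qquad∎$$

## C. Proofs of Theorems 2 and 3

*Theorem 2.* Let $\Pi$ consist of all deterministic rules. Suppose state $s$ appears $m_s\ge1$ times in the sample, with average oracle vector $\bar Q$, and let $a^*$ minimize $Q_t^*(s,\cdot)$. The excess cost of the chosen action is at most
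$$\max_a\big(Q_t^*(s,a)-\bar Q(a)\big)+\bar Q(a^*)-Q_t^*(s,a^*).$$
Given $m_s$, the last difference has mean zero. By Hoeffding's lemma, the maximum has mean at most $\sqrt{\ln A/(2m_s)}$. So the expected excess is at most $\sqrt{2\ln A/(m_s+1)}$, and this bound also holds when $m_s=0$.

For $m_s\sim\mathrm{Bin}(m,p)$ we have $\mathbb E[1/(m_s+1)]\le1/((m+1)p)$. By Jensen's inequality, the excess risk is at most
$$\sqrt{\frac{2\ln A}{m+1}}\sum_s\sqrt{d_t^\pi(s)}.$$
Thus (2) holds with $D=2W\ln A$. Apply Theorem 1, equation (1), and $4\sqrt2<6$. ∎

*Theorem 3.* The loss of a rule $f$ on a pair is $\tilde Q(0)+f(s)(\tilde Q(1)-\tilde Q(0))$. By symmetrization and contraction, the expected excess risk of empirical minimization is at most a constant times the Rademacher complexity of $\Pi$. Under the usual measurability conditions this is $O(\sqrt{d/m})$ for every distribution (Boucheron et al., 2005, Section 3). For $m=0$ the excess is at most $1$. So (2) holds with $D=O(d)$, and both claims follow from Theorem 1 and (1). ∎

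## D. Proof of Theorem 4

We use a tree with random costs, in the tradition of Karp and Pearl (1983). It suffices to bound the regret averaged over these costs.

### D.1 Construction

Let
$$B=AH+1,\qquad b=\lceil16\log_AB\rceil,\qquad M=A^b\ge B^{16}.$$
Then $b\le33+16\log_AH$, so $H\ge2b$ for $H\ge400$. Apply Lemma A.2 with $L=\lfloor H/b\rfloor$ and $n_0=\lfloor N/W\rfloor$.

Divide the steps into *blocks* of length $b$. The first $h_1$ blocks form *band* $1$, the next $h_2$ form band $2$, and so on. Actions after band $k$ do not affect the cost. A node at the start of a block in some band is a *gate*. Each gate $u$ has an independent uniform *secret* in $[A]^b$.

An episode passing through $u$ plays a word of $b$ actions in that block. This is a *hit* if the word equals the secret, and a *miss* otherwise. A leaf has Bernoulli cost with mean $1/4$, plus $\Delta_i$ for each miss in band $i$ on its path. All means lie in $[1/4,3/4]$.

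The optimal cost-to-go $Q_t^*(s,a)$ equals $1/4$ plus the gaps of those blocks in which the path through $(s,a)$ has already departed from the secret. Given its path, an episode reveals $B$ independent Bernoulli variables: $AH$ roll-outs and the final cost. If $X_i$ is the total number of misses in band $i$, then
$$\mathbb ER_N=\sum_i\Delta_i\,\mathbb EX_i.\tag{7}$$

### D.2 Early Visits Rarely Hit

A visit to a gate $u$ in band $i$ is *early* if it is among the first $n_i$ visits to $u$, and *late* otherwise. Let $Y_u$ count the early visits and $U_u$ the early hits. The learner may abandon a gate at any time, so we need a bound proportional to $\mathbb EY_u$.

**Lemma D.1.** $\mathbb EU_u\le\mathbb EY_u/H$.

*Proof.* Condition on all other secrets, and write $n=n_i$, $\Delta=\Delta_i$ and $q=\lceil n/B\rceil$. Let $\mathbb P_j$ be the law when the secret of $u$ is $j$. Let $T_j$ count the early visits that play $j$, so that $\sum_jT_j=Y_u$.

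For $j\ne j'$, stop the process in the first episode in which $u$ receives its $n$-th visit, or one of $j,j'$ is played at $u$ for the $q$-th time. Stop after the path is drawn and before its feedback is revealed. If neither event occurs, stop after episode $N$. Let $Z_{jj'}\le\min\{T_j,q\}$ be the number of plays of $j$ at $u$ up to this time.

If $T_{j'}<q$, then $Z_{jj'}=\min\{T_j,q\}\ge T_j/B$. At most $n/q\le B$ words have $T_{j'}\ge q$, and $M-1-B\ge M/2$. Hence, on every outcome,
$$T_j\le\frac{2B}M\sum_{j'\ne j}Z_{jj'}.\tag{8}$$

We now compare $\mathbb P_j$ and $\mathbb P_{j'}$ on the stopped process. Episodes that avoid $u$ are uninformative. An episode through $u$ that plays neither word has at most $2b$ informative observations. Indeed, the means above and below the block agree, and at each step inside it they differ for at most two actions. An episode that plays $j$ or $j'$ has at most $B$ informative observations. Therefore
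$$J\le BY_u,\qquad J\le2bn+2(q-1)B\le\bar J:=4bn.$$
With $v=6\Delta^2$, property 2 of Lemma A.2 gives $v\bar J\le(\ln M)/16$.

Let $\Lambda=d\mathbb P_j/d\mathbb P_{j'}$ on the stopped process. When $\Lambda>\sqrt M$ we have $\Lambda\le4(\Lambda-1)^2/\sqrt M$. By Lemma A.3,
$$\mathbb E_jZ_{jj'}=\mathbb E_{j'}[\Lambda Z_{jj'}]\le\sqrt M\,\mathbb E_{j'}T_j+\frac{8qv\,e^{2v\bar J}B}{\sqrt M}\,\mathbb E_{j'}Y_u.$$
Since $8qv\le2v\bar J\le e^{2v\bar J}$ and $e^{4v\bar J}\le M^{1/4}$, the last coefficient is at most $BM^{-1/4}$. Using (8) and averaging over the secret,
$$\mathbb EU_u=\frac1M\sum_j\mathbb E_jT_j\le\frac{2B}{M^2}\sum_{j'}\big(\sqrt M+BM^{3/4}\big)\mathbb E_{j'}Y_u\le\frac{4B^2}{M^{1/4}}\,\mathbb EY_u.$$
The final factor is at most $4/B^2\le1/H$. ∎

### D.3 Late Hits Force Fresh Starts

An *exit* of band $i$ is a node reached on completing that band. The exits of band $0$ are the roots. Call an episode *$i$-fresh* if it is among the first $n_i$ visitors of its band-$i$ exit, and let $F_i$ count such episodes. Let $Y_i$ and $U_i$ be the sums of $Y_u$ and $U_u$ over the gates of band $i$.

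An episode among the first $n$ visitors of a node is also among the first $n$ visitors of each later node on its path. So an episode with an early visit in band $i$ is $i$-fresh, and $Y_i\le HF_i$. Also $Y_i\le U_i+X_i$. Lemma D.1 now gives
$$\mathbb EU_i\le\mathbb EF_i,\qquad \mathbb EU_i\le\mathbb EX_i.\tag{9}$$

For an exit $r$ of band $i-1$, let $\nu_r$ be the largest number of late hits in band $i$ made by one episode through $r$, with $\nu_r=0$ if $r$ is unvisited. Take an episode attaining $\nu_r$, and a gate $u$ where it makes a late hit. The gate has had $n_i$ early visitors, of which $n_i-U_u$ missed. These episodes are $i$-fresh, and they leave the chosen episode's path inside the block of $u$. They are therefore distinct for different such gates, and also for different $r$. Summing gives
$$n_i\sum_r\nu_r\le F_i+U_i.\tag{10}$$

Each $(i-1)$-fresh episode plays $h_i$ words in band $i$. Each word is a miss, an early hit or a late hit. At most $n_{i-1}$ of these episodes pass through any one $r$, so
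$$h_iF_{i-1}\le X_i+U_i+n_{i-1}\sum_r\nu_r.$$
For $i=k$ the last term can be dropped, because $n_k\ge n_{k-1}$ makes all visits of these episodes early. Write $f_i=\mathbb EF_i/n_i$. By (9) and (10),
$$f_{i-1}\le\frac2{h_i}\Big(\frac{\mathbb EX_i}{n_{i-1}}+f_i\Big)\quad(i<k),\qquad f_{k-1}\le\frac2{h_k}\,\frac{\mathbb EX_k}{n_{k-1}}.$$
Unrolling the recursion and using (7),
$$f_0\le\sum_{i=1}^k\frac{2^i\,\mathbb EX_i}{h_1\cdots h_i\,n_{i-1}}\le\frac{\mathbb ER_N}\Gamma.$$

Each root receives at least $n_0$ episodes with probability at least $1/2$, so $f_0\ge W/2$. Lemma A.2 and (4) give
$$\mathbb ER_N\ge2^{-24}b^{-2}\,\Phi(N,H,W\ln A).$$
Since $b\le33(1+\log_AH)$, the theorem follows. ∎

## E. Proof of Proposition 5

At each of the $2^{H-1}$ nodes of step $H$, give one action cost $0$ and the other cost $1$. At all earlier nodes both oracle values are $0$, so the update keeps the policy uniform there. Let $N'=\min\{N,2^{H-1}\}$. Episode $e\le N'$ reaches a previously unseen node at step $H$ with probability at least $1-(e-1)/N'$. It then acts uniformly and has expected cost $1/2$. Summing over $e\le N'$ gives at least $N'/4$. ∎

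## F. Proof of Theorem 6

We encode the secrets in the binary digits of thresholds. This is the classical device that makes thresholds hard to learn online (Littlestone, 1988). Here the dynamics of a fixed MDP control the order in which the digits are revealed.

### F.1 Construction

Let $W=d$ in case (a), and $W=\lfloor d/b^2\rfloor$ in case (b). Put $M=2^b$. Apply Lemma A.2 with $L=\lfloor H/b\rfloor$ and $n_0=\lfloor N/W\rfloor$, and form blocks and bands as in Appendix D.

A state records:

* the step;
* a copy $w\in[W]$, drawn uniformly at the start of the episode;
* a *score* $z=(z_1,\dots,z_k)$, where $z_i$ counts the hits so far in band $i$;
* the actions played so far in the current block;
* a real feature $y$, defined below.

A state in block $l$ of band $i$ belongs to the *family* $(w,l)$ in case (a), and $(w,i)$ in case (b). A *gate* is now a family together with a score whose coordinates after the $i$-th are zero. Each gate has an independent uniform secret in $\{0,1\}^b$. At the end of the block, $z_i$ increases by one if the word played equals the secret. The final cost is Bernoulli with mean
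$$\tfrac14+\sum_i\Delta_i(h_i-z_i).$$
We call the sum the *excess* of the episode. The expected regret equals the expected total excess.

Rank the gates of each family $1,\dots,K$ in increasing lexicographic order of their scores. Fix a position $p\in[b]$ within the block, and let $\theta_r$ be letter $p$ of the secret of rank $r$. The feature at position $p$ of the gate of rank $r$, and the threshold for this family and position, are
$$y=\sum_{r'<r}2^{-r'}\theta_{r'}+2^{-r},\qquad \tau=\sum_{r'\le K}2^{-r'}\theta_{r'}+2^{-K-1}.$$
Then $\mathbf 1\{y<\tau\}=\theta_r$. The expert plays this action, which is optimal at every reachable state. After the last band, set $y=0$ and use any of the copy's thresholds, since all actions are then optimal.

In case (a), each of the expert's rules uses one threshold per copy. The class of all such rules has VC dimension $d$. In case (b), the expert is a single rule with one threshold per copy, band and position. That class has VC dimension at most $Wkb\le d$. Neither class depends on the secrets.

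Let $\sigma(s)\le1/32$ be the total gap of the completed blocks that were missed. It is determined by the step and the score. Inside band $i$,
$$Q_t^*(s,a)=\tfrac14+\sigma(s)+\Delta_i\mathbf 1\{\omega\text{ is not a prefix of the secret}\},$$
where $\omega$ is the current partial word followed by $a$.

In case (a) we use the roll-out oracle. In case (b), each episode independently draws one Bernoulli variable $\xi$ for every gate and every nonempty word $\omega$ of length at most $b$. Its mean is $\frac14+2\Delta_i\mathbf 1\{\omega\text{ is not a prefix of the secret}\}$. The oracle returns $\frac18+\sigma(s)+\xi/2$, which is unbiased and lies in $[0,1]$. After the last band it returns $\frac14+\sigma(s)$.

### F.2 No Secret Is Guessed

An episode *meets* a gate if it visits a state of that gate. A gate is *exposed* once the learner has seen a state of a higher-ranked gate in the same family. Until then, no observed feature depends on its secret. A gate of band $i$ is *guessed* if its secret is played there, before exposure, during one of the first $n_i$ episodes that meet it.

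**Lemma F.1.** *With probability at least $7/8$, no gate is guessed.*

*Proof.* Fix a gate in band $i$ and condition on all other secrets. Let $\mathbb P_j$ be the law when its secret is $j$. Let $\mathbb P_0$ be a reference process in which every word misses at this gate, and the oracle treats every nonempty word there as a non-prefix. This process halts just before the gate would be exposed.

For a word $j$, stop at the first of the following moments: just before exposure; when $j$ has been played at the gate; when the path of the $n_i$-th episode meeting the gate is complete; or at the end of episode $N$. Up to that time, $\mathbb P_j$ and $\mathbb P_0$ differ only in the Bernoulli variables attached to the $b$ nonempty prefixes of $j$. At most $bn_i$ of these are revealed, and their means differ by at most $2\Delta_i$.

Let $V$ be the event that the gate is met before exposure. It is decided before any informative observation, so it has the same probability under all these laws. By Lemma A.3, the stopped likelihood ratio satisfies
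$$\mathbb E_0[\Lambda_j^2\mid V]\le e^{24bn_i\Delta_i^2}\le\sqrt M.$$

Let $E_j$ be the event that $j$ is played at the gate by the stopping time. At most $NH$ words are played in total, so $\sum_j\mathbb P_0(E_j\mid V)\le NH$. Two applications of Cauchy–Schwarz give
$$\frac1M\sum_j\mathbb P_j(E_j\mid V)\le\frac{M^{1/4}}M\sum_j\sqrt{\mathbb P_0(E_j\mid V)}\le\frac{\sqrt{NH}}{M^{1/4}}.$$
At most $NH$ gates are met, so the probabilities of their events $V$ sum to at most $NH$. Some gate is therefore guessed with probability at most $(NH)^{3/2}M^{-1/4}\le1/8$. ∎

### F.3 Counting the Excess

Assume that no gate is guessed, and restrict attention to the episodes of one copy. For a vector $\gamma$ of length $i$, let $\mathcal E(\gamma)$ consist of the episodes that

* have a final score beginning with $\gamma$, and
* precede every episode whose final score begins with a lexicographically larger vector of length $i$.

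The set $\mathcal E(\emptyset)$ contains all episodes of the copy. For different $q$, the sets $\mathcal E(\gamma,q)$ are disjoint subsets of $\mathcal E(\gamma)$.

**Claim.** *Let $\gamma$ have length $i-1$ and let $q\ge0$ be an integer. If some episode of $\mathcal E(\gamma)$ ends with $z_i>q$, then $|\mathcal E(\gamma,q)|\ge n_i$.*

To prove the claim, take the first such episode $e$. No earlier episode has a final score beginning with a vector larger than $(\gamma,q)$. At some point $e$ hits a gate of band $i$ with score $(\gamma,q,0,\dots,0)$. Scores never decrease within an episode, so this gate is unexposed at that moment. Since it is not guessed, at least $n_i$ earlier episodes met it. Their final scores begin with a vector that is at least $(\gamma,q)$, and hence equal to it. They all precede $e$, so they lie in $\mathcal E(\gamma,q)$. This proves the claim.

Define
$$\Gamma_k=\frac{h_k}2\,n_{k-1}\Delta_k,\qquad \Gamma_i=\frac{h_i}2\min\{n_{i-1}\Delta_i,\Gamma_{i+1}\}\quad(i<k),$$
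so that $\Gamma_1=\Gamma$. We show by downward induction on $i$ that if $\gamma$ has length $i-1$ and $|\mathcal E(\gamma)|\ge n_{i-1}$, then $\mathcal E(\gamma)$ has total excess at least $\Gamma_i$.

For $i=k$, either every episode of $\mathcal E(\gamma)$ ends with $z_k=0$, or the claim gives at least $n_k\ge n_{k-1}$ episodes that do. In both cases the excess is at least $n_{k-1}h_k\Delta_k$.

For $i<k$, suppose first that every episode of $\mathcal E(\gamma)$ ends with $z_i<h_i/2$. Then the excess is at least $n_{i-1}h_i\Delta_i/2$. Otherwise the claim applies to $q=0,\dots,\lceil h_i/2\rceil-1$. By induction, each of these disjoint sets $\mathcal E(\gamma,q)$ has excess at least $\Gamma_{i+1}$. This completes the induction.

Thus, when no gate is guessed, every copy that receives at least $n_0$ episodes has excess at least $\Gamma$. For each copy, both events hold with probability at least $1/2-1/8$. Since excess is nonnegative,
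$$\mathbb ER_N\ge\tfrac38W\Gamma\ge2^{-25}b^{-2}\,\Phi(N,H,W\ln2)$$
by Lemma A.2 and (4). Taking $W=d$ proves (a). In case (b) we have $W\ge d/(2b^2)$, and the exponent of $D$ in each $\Phi_k$ is at most $1/2$. This costs one further factor $O(b)$ and proves (b). ∎
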